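# The Soft Star Number Characterizes Generate-Rank-Verify Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In generative active search, a policy pays to sample candidates, observes cheap features such as reward scores, and pays for verification until a candidate is accepted. Dughmi, Haghifam and Kalayci determined, up to constants, the price of not knowing the instance when the success function is monotone or belongs to a binary class. We determine it for every probabilistic concept class. The optimal competitive ratio is $\Theta(1+\min\{\sigma,c_{\rm ver}/c_{\rm rew}\})$ with universal constants. Here $\sigma$, the *soft star number*, is the size of the largest diagonally dominant matrix, with diagonal entries of comparable size, that the class realizes.

The same parameter governs search over partial solutions. For an $L$-step pipeline whose optimal continuation values lie in the class, we give a policy with ratio $O(\sigma L)$ for arbitrary costs and $O(\sigma\log(1+L/\sigma))$ for equal costs. Neither bound can be improved. When prefixes can be branched, ratio $O(\sigma L\log(L+1))$ is attainable against the best tree search that knows the instance, and $\Omega(\sigma L)$ is necessary.

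## 1 Introduction

Inference-time search combines a generator, cheap but unreliable scores, and a costly verifier. The meaning of a score changes from prompt to prompt, so a policy has to allocate computation without knowing how scores relate to correctness. It has only an inductive bias: a class $\mathcal H$ of possible relationships.

Dughmi, Haghifam and Kalayci [DHK26] formalized this problem for a probabilistic concept class $\mathcal H$ [KS94]. They compare a policy with the best policy that knows the instance. Their algorithm ADAP has a constant ratio when success probability is non-decreasing in a single score. For binary classes, they show that the ratio is determined by the centered star number.

Neither theorem covers general probabilistic classes, although a few scores rarely determine correctness. For these classes [DHK26] give only a lower bound, which can be loose by an unbounded factor (Section 5.1). Their results therefore leave open the price of combining several noisy reward models, or of using one that sometimes misranks candidates.

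Practical systems also make more than one decision per candidate. They score partial solutions, abandon some, and send the rest through increasingly expensive checks. A guarantee that loses a constant factor per decision would lose an exponential factor overall.

This leads to our central question. Which property of $\mathcal H$ determines the price of not knowing the instance, and how does that price grow with the depth of the pipeline?

### 1.1 Contributions

Let $c_0$ be the cost of generating a candidate, and let $c_1,\dots,c_L$ be the costs of its later steps. For $\sigma\in[1,\infty]$ put
$$
K(\sigma,c)=1+\sum_{\ell=1}^{L}\frac{c_\ell}{c_0+(c_1+\dots+c_\ell)/\sigma}. \tag{1}
$$

1. **A characterization for every class.** In the model of [DHK26], which is the case $L=1$, the optimal ratio is $\Theta(K(\sigma(\mathcal H),c))$ for every class and all costs (Theorems 4.2 and 5.1). Up to constants, this contains both the ADAP guarantee and the binary characterization. No other capacity measure enters.

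2. **Pipelines of any depth.** The upper bound $O(K(\sigma(\mathcal H),c))$ holds for every $L$, with a constant independent of $L$. Losses at different steps add rather than multiply. For every class closed under scaling, the worst ratio over cost vectors is $\Theta(\sigma(\mathcal H)L)$.

3. **Several or imperfect reward models.** Additive combinations of $d$ uncalibrated reward models have $\sigma=d$. A reward model that misranks by at most a factor $\kappa$ has $\sigma=\lceil\kappa\rceil$ (Proposition 5.2).

4. **Tree search.** With branching, we determine the worst-case ratio up to a factor $O(\log(L+1))$ for every class closed under scaling (Theorem 5.4).

## 2 Problem Setup

Let $\mathcal Z$ be a feature space. A feature may be a score, a vector of scores, or an entire prefix. All distributions have countable support, as they do for a language model. This convention only serves to avoid measurability questions. We write $t_+=\max\{t,0\}$.

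### 2.1 Multi-Stage Active Search

**Definition 2.1.** An *instance* consists of a distribution $\mathcal D$ on $\mathcal Z$ and kernels $P_1,\dots,P_L$ from $\mathcal Z$ to $\mathcal Z\cup\{\mathsf{acc},\mathsf{rej}\}$. The last kernel returns only the verdicts $\mathsf{acc}$ and $\mathsf{rej}$. We require *feasibility*: the resulting chain, started from $\mathcal D$, reaches $\mathsf{acc}$ with positive probability.

**Definition 2.2.** Fix costs $c_0,\dots,c_L>0$. A *policy* keeps a pool of candidates. Based on its history and its own randomness, it repeatedly takes one of two actions.

1. **Generate** (step $0$). Pay $c_0$ and obtain a candidate at stage $1$ with feature $z\sim\mathcal D$.
2. **Advance** (step $\ell\ge1$). Choose a candidate at stage $\ell$ with feature $z$, pay $c_\ell$, and observe a fresh draw from $P_\ell(\cdot\mid z)$. The outcome $\mathsf{acc}$ ends the search, and $\mathsf{rej}$ removes the candidate. An outcome $z'\in\mathcal Z$ moves it to stage $\ell+1$ with feature $z'$.

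The total cost until acceptance is $J$, which is infinite if there is no acceptance. The infimum of $\mathbb E J$ over all policies on a given instance is $J^\star$.

For $L=1$ this is the model of [DHK26], with $c_0=c_{\rm rew}$, $c_1=c_{\rm ver}$ and $h^\star(z)=P_1(\mathsf{acc}\mid z)$. Early verdicts model responses that finish early and checks that are already conclusive.

### 2.2 The Soft Star Number

Throughout, $\mathcal H\subseteq[0,1]^{\mathcal Z}$ contains a nonzero function.

**Definition 2.3.** A *soft star* of size $m$ consists of a scale $\theta>0$, points $z_1,\dots,z_m\in\mathcal Z$ and functions $h_1,\dots,h_m\in\mathcal H$ such that
$$
\sum_{j\ne i}h_i(z_j)<\theta\le h_i(z_i)\le2\theta\qquad\text{for every }i.
$$
The *soft star number* $\sigma(\mathcal H)\in[1,\infty]$ is the supremum of the sizes of soft stars.

For a binary class the condition forces $h_i(z_j)=\mathbf 1\{i=j\}$, so $\sigma$ is the centered star number. The common scale matters. The class $\{4^{-i}\mathbf 1_{\{z_i\}}:i\ge1\}$ has infinitely many disjoint supports, yet $\sigma=1$.

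## 3 Distribution-Aware Benchmark

For $\lambda\ge0$ define, backwards from $\ell=L$,
$$
Q^\lambda_\ell(z)=P_\ell(\mathsf{acc}\mid z)+\sum_{z'\in\mathcal Z}P_\ell(z'\mid z)\,\big(Q^\lambda_{\ell+1}(z')-\lambda c_{\ell+1}\big)_+ . \tag{2}
$$
The sum is absent for $\ell=L$. These functions take values in $[0,1]$.

The following is a form of the known optimality of restart policies [Str19], and for $L=1$ it is the benchmark theorem of [DHK26]. We include a short proof in Appendix B.

**Theorem 3.1.** There is a unique $\lambda>0$ such that
$$
\mathbb E_{z\sim\mathcal D}\big(Q_1^\lambda(z)-\lambda c_1\big)_+=\lambda c_0, \tag{3}
$$
and $J^\star=1/\lambda$.

From now on $\lambda=1/J^\star$ and $Q_\ell=Q_\ell^\lambda$. We call $Q_\ell(z)$ the *value* of a candidate at stage $\ell$. It is the probability of acceptance minus the expected cost after step $\ell$, under optimal continuation and with cost measured in units of $J^\star$.

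## 4 RESERVE: A Policy for Every Class

The policy knows $\mathcal H$ and the costs, but nothing else about the instance.

**Assumption 4.1 (realizability).** For each $\ell$, some member of $\mathcal H$ agrees with $Q_\ell$ on all features that can occur at stage $\ell$.

For $L=1$ this is the assumption $h^\star\in\mathcal H$ of [DHK26]. For larger $L$, equation (2) shows that it holds in two standard settings.

* **Monotone process rewards.** Let $\mathcal Z=\mathbb R$, and order outcomes with $\mathsf{rej}$ lowest and $\mathsf{acc}$ highest. If each $P_\ell(\cdot\mid z)$ is stochastically non-decreasing in $z$, then each $Q_\ell$ is non-decreasing, by backward induction.
* **Low-rank pipelines.** If $P_\ell(\cdot\mid z)=\sum_{a=1}^d\phi_a(z)\mu_{\ell,a}(\cdot)$ for known functions $\phi_a$ and unknown finite measures $\mu_{\ell,a}$, then each $Q_\ell$ lies in the span of the $\phi_a$.

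Define the optimal competitive ratio by
$$
\mathrm{CR}(\mathcal H,c)=\inf_{\text{policies}}\ \sup_{\text{realizable instances}}\ \frac{\mathbb EJ}{J^\star}.
$$

**Theorem 4.2.** There is a universal constant $A$ such that, for every class $\mathcal H$, every depth $L$ and all costs $c$,
$$
\mathrm{CR}(\mathcal H,c)\le A\,K(\sigma(\mathcal H),c).
$$

Always $K\le1+\sigma L$. For equal costs and finite $\sigma$, we have $K=\Theta(\sigma\log(1+L/\sigma))$. The proof is in Appendix C and rests on the following lemma.

**Lemma 4.3 (covering).** Suppose $\sigma=\sigma(\mathcal H)<\infty$. For every list $z_1,\dots,z_n\in\mathcal Z$ and all $\theta,M>0$, there are weights $x\in[0,1]^n$ such that:

(a) $\sum_ix_i\le8\sigma M/\theta$;

(b) for every $h\in\mathcal H$, either $\sum_ix_ih(z_i)\ge M$, or $x_i=1$ for all $i$ with $h(z_i)\ge\theta$.

We write $\mathrm{Cover}(\theta,M)$ for a fixed choice of such weights on a given list.

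To describe the policy, let $T_\ell=\sigma c_0+c_1+\dots+c_\ell$. Put $\ell_0=0$, and let $\ell_j$ be the least $\ell\le L$ with $T_\ell\ge2T_{\ell_{j-1}}$, as long as one exists. This defines $\ell_1<\dots<\ell_N$. Put $\ell_{N+1}=L+1$, and $t_j=T_{\ell_j}$ for $j\le N$. *Block $j$* consists of steps $\ell_j,\dots,\ell_{j+1}-1$, and *checkpoint $j$* is the moment before that block.

**Algorithm 1: RESERVE.** Let $M=100$. For $B=c_0,2c_0,4c_0,\dots$, run the following round from scratch. Stop at the first acceptance.

1. Put $\theta_j=t_j/(2B)$. Let $k$ be the number of $j\in\{1,\dots,N\}$ with $\theta_j\le1$.
2. Run $\lceil MB/c_0\rceil$ new candidates through block $0$. The survivors form the *working pool*. The *reserve* starts empty.
3. For $j=1,\dots,k$, using independent coins:
   * (a) Compute $\mathrm{Cover}(\theta_j,M+k-j)$ on the reserve. Keep each member with probability equal to its weight.
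   * (b) Compute $y=\mathrm{Cover}(1/k,M)$ on the working pool. Move member $i$ to the reserve with probability $y_i$.
   * (c) Compute $x=\mathrm{Cover}(\theta_j,M)$ on the remaining working pool. Keep member $i$ with probability $x_i$.
   * (d) Advance both pools through block $j$.

### 4.1 Main ideas behind RESERVE

Suppose first that $L=1$ and $B\ge J^\star$. The optimal policy only verifies candidates of value at least $\theta=c_1/B$. By Lemma 4.3, we either verify all such candidates in a batch, or verify enough others to succeed with probability at least $1-e^{-M}$. We never need to know which case holds. The expected verification cost is $O(\sigma MB)$.

The weights come from a fixed point. A candidate needs more weight if some hypothesis values it but is not yet covered by the current weights. At the fixed point, every candidate with positive weight has a hypothesis that justifies it. If the total weight were large, sampling these candidates would produce a large soft star.

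For larger $L$, values are measured net of future cost. As a result, the value present at one checkpoint reappears, in expectation, on candidates above the next threshold. Pruning therefore causes only an additive loss of $e^{-M}$ per checkpoint.

A union bound over checkpoints would require $M\approx\log k$. The reserve removes this factor. Candidates of value at least $1/k$ are set aside, so the remaining values are too small for their fluctuations to accumulate. The reserve is small enough that we can afford to prune it with summable failure probabilities.

## 5 Learning-Theoretic View of the Price of Search

Call $\mathcal H$ *scale-closed* if $\alpha h\in\mathcal H$ whenever $h\in\mathcal H$ and $\alpha\in[0,1]$. An *exact star* of size $m$ consists of points $z_i$ and functions $h_i\in\mathcal H$ with $h_i(z_i)>0$ and $h_i(z_j)=0$ for $j\ne i$.

**Theorem 5.1.** Let $\sigma=\sigma(\mathcal H)$.

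(a) If $L=1$, then $\mathrm{CR}(\mathcal H,c)\ge K(\sigma,c)/17$ for every class and all costs. Hence
$$
\mathrm{CR}(\mathcal H,c)=\Theta\big(1+\min\{\sigma,\ c_{\rm ver}/c_{\rm rew}\}\big).
$$

(b) If $\mathcal H$ is scale-closed, then $\sup_c\mathrm{CR}(\mathcal H,c)\ge\sigma L/32$ for every $L$. Hence this supremum is $\Theta(\sigma L)$.

(c) If $\mathcal H$ is scale-closed and has an exact star of size $m$, then $\mathrm{CR}(\mathcal H,c)\ge K(m,c)/3$ for every $L$ and all costs.

The proof is in Appendix D. By part (a), a class admits a constant-factor guarantee like that of ADAP if and only if its soft star number is finite.

### 5.1 Examples

**Proposition 5.2.**

(a) The $[0,1]$-valued functions $h(r)=\sum_{a=1}^df_a(r_a)$ on $\mathbb R^d$, with each $f_a$ nonnegative and non-decreasing, have $\sigma=d$.

(b) For $\kappa\ge1$, the functions $h:\mathbb R\to[0,1]$ satisfying $h(r)\le\kappa h(r')$ whenever $r\le r'$ have $\sigma=\lceil\kappa\rceil$.

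(c) A class contained in a $d$-dimensional linear space has $\sigma\le d$.

(d) The coordinatewise non-decreasing functions $\mathbb R^2\to[0,1]$ have $\sigma=\infty$.

The class in (a) is scale-closed and has an exact star of size $d$. Its ratio is therefore $\Theta(K(d,c))$ at every depth and for all costs. For one monotone process reward and equal costs, this is $\Theta(\log(1+L))$.

The class in (b) has no exact star of size two, so the probabilistic lower bound of [DHK26] is trivial for it. Its true ratio at $L=1$ is $\Theta(1+\min\{\kappa,c_{\rm ver}/c_{\rm rew}\})$.

For these two classes, covering weights can be found by sorting. In (a), give weight one to the top $\lceil M/\theta\rceil$ candidates in each coordinate. In (b), give weight one to the top $\lceil\kappa M/\theta\rceil$.

**Remark 5.3.** For $L\ge2$, Assumption 4.1 cannot be replaced by realizability of the probability of eventual acceptance. The ratio can be unbounded even when that probability varies by at most a factor of two over all candidates (Appendix D).

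### 5.2 Tree Search

In the *branching model*, advancing a candidate leaves the original in the pool. It can be advanced again, with an independent outcome. The last step then represents sampling a completion and verifying it. Branching can reduce $J^\star$ exponentially in $L$, so the benchmark is much stronger.

Let $J^\star$ now denote the branching optimum. Consider policies that start from one candidate $z$ at stage $\ell$, never generate, and may quit. Let $W_\ell(z)\in[0,1]$ be the supremum of $\Pr(\mathsf{acc})-\mathbb E[\text{cost}]/J^\star$ over these policies. The analogue of (2) is
$$
Q_\ell(z)=P_\ell(\mathsf{acc}\mid z)+\sum_{z'\in\mathcal Z}P_\ell(z'\mid z)W_{\ell+1}(z').
$$
Define $\mathrm{CR}_{\rm tree}$ using Assumption 4.1 for these functions. Low-rank pipelines are again realizable.

**Theorem 5.4.** For every class and all costs,
$$
\mathrm{CR}_{\rm tree}(\mathcal H,c)=O\big(\sigma(\mathcal H)L\log(L+1)\big).
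$$
If $\mathcal H$ is scale-closed, then $\sup_c\mathrm{CR}_{\rm tree}(\mathcal H,c)\ge\sigma(\mathcal H)L/32$.

## 6 Conclusion and Limitations

The soft star number determines the competitive ratio of generative active search for every probabilistic concept class. For scale-closed classes, it also determines the worst-case ratio at every depth.

We count generation and evaluation costs only, and do not claim that covering weights can be computed efficiently for an arbitrary class. The constant $A$ is large. For $L\ge2$, tightness at each individual cost vector is proved only for scale-closed classes with exact stars of size $\Omega(\sigma)$. Whether the logarithmic factor in Theorem 5.4 is necessary remains open.

## A Related Work

**Generative active search.** The one-stage model, its benchmark and the use of stars in this problem are due to [DHK26]. Lemma 4.3 plays the role of their hitting-set lemma for binary classes. Our lower bounds extend their construction, which hides the target uniformly in a star.

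**Star numbers.** The star number was introduced in [HY15], and centered versions are studied in [Han24]. Definition 2.3 adapts the value function star number of [FRSX20]. Essentially, we apply their condition to $\{\sqrt h:h\in\mathcal H\}$ with center zero, allow every scale, and require comparable diagonal entries. The sampling step in Lemma 4.3 is in the spirit of the comparisons between star numbers and disagreement coefficients in [HY15, FRSX20]. Its fixed-point condition resembles the optimality condition for experimental designs [KW60].

**Structured bandits.** Fractional covering quantities characterize the learnability of noisy bandits [HW24, CFH+24], while no dimension of finite character characterizes bandit learnability [BPDS25]. Those results concern additive accuracy on a freely accessible set of arms. Here arms must be sampled at a cost, and the guarantee is multiplicative and uniform over sampling distributions.

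**Staged search and restarts.** When the transition laws are known, index policies solve staged search [DTW03, Str19, VCRF26]. Streeter [Str19] studies empirically how close model-free methods come to this optimum. Giving equal effort to geometrically growing run lengths is an idea from universal restarts [LSZ93] and successive halving [JT16]. The logarithm in Theorem 5.1(c) for $m=1$ is the phenomenon found in [LSZ93].

**Planning with value functions.** Linear realizability of optimal action values does not suffice for efficient planning in general MDPs [WAS21]. Our problem differs because continuations are sampled from the generator and the benchmark must also pay to find them. Rohatgi et al. [Roh+25] control error amplification when an approximate value function is supplied. Our policy is given only a class.

## B Appendix of Section 3

**Proof of Theorem 3.1.** The left side of (3) is continuous and non-increasing in $\lambda$. By feasibility it is positive at $\lambda=0$. So (3) has a unique positive solution.

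For any policy, let $\Phi_t$ be the indicator of acceptance within $t$ actions, plus the sum of $(Q_\ell(z)-\lambda c_\ell)_+$ over the pool at that time. Generating increases $\Phi$ by $\lambda c_0$ in expectation. By (2), advancing increases it in expectation by
$$
Q_\ell(z)-(Q_\ell(z)-\lambda c_\ell)_+\le\lambda c_\ell .
$$
Thus the probability of acceptance within $t$ actions is at most $\mathbb E\Phi_t\le\lambda\mathbb EJ$. Letting $t\to\infty$ gives $\mathbb EJ\ge1/\lambda$.

Now consider the policy that advances its current candidate while $Q_\ell(z)>\lambda c_\ell$, and otherwise generates a new one. Each action increases $\Phi$ in expectation by exactly $\lambda$ times its cost. Abandoned candidates contribute zero, so $\Phi_t\le1$. Monotone convergence gives $\mathbb EJ\le1/\lambda$. ∎

## C Appendix of Section 4

Write $\sigma=\sigma(\mathcal H)$ and $K=K(\sigma,c)$.

**Proof of Theorem 4.2.** If $\sigma=\infty$, run candidates one at a time to their verdicts. Each is accepted with probability $\mathbb E_{\mathcal D}Q_1^0\ge\lambda c_0$. The expected cost is therefore at most $(c_0+\dots+c_L)/(\lambda c_0)=KJ^\star$.

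If $\sigma<\infty$, use Algorithm 1. By Lemma C.1, a round has expected cost at most $A'KB$ for a universal $A'$. By Lemma C.5, a round with $B\ge J^\star$ fails with probability at most $1/4$. Since $J^\star\ge c_0$, the first such budget $B^\star$ is less than $2J^\star$. Rounds are independent, so
$$
\mathbb EJ\le A'K\Big(B^\star+B^\star\sum_{r\ge0}2^r4^{-r}\Big)\le6A'KJ^\star .\qquad∎
$$

### C.1 Proof of Lemma 4.3

**Step 1: A fixed point for one scale.** Let $\mathcal H_i=\{h\in\mathcal H:\theta\le h(z_i)\le2\theta\}$, and define
$$
f_i(x)=\min\Big\{2M,\ \inf_{h\in\mathcal H_i}\sum_jx_jh(z_j)\Big\},
$$
with $\inf\emptyset=\infty$. Each $f_i$ is $1$-Lipschitz in the $\ell_1$ norm. Consider the map on $[0,1]^n$ whose $i$th coordinate is $x_i+M-f_i(x)$, clipped to $[0,1]$. By Brouwer's theorem it has a fixed point $x$, which satisfies
$$
x_i<1\ \Rightarrow\ f_i(x)\ge M,\qquad\qquad x_i>0\ \Rightarrow\ f_i(x)\le M. \tag{4}
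$$

**Step 2: Its total weight is at most $4\sigma M/\theta$.** Suppose $X=\sum_ix_i>0$, and fix $M'>M$. For every $i$ with $x_i>0$, use (4) to choose $h_i\in\mathcal H_i$ with $\sum_jx_jh_i(z_j)\le M'$.

Let $m=\lceil X\theta/(2M')\rceil$. Draw indices $I_1,\dots,I_m$ independently from the distribution $x/X$. For each position $p$,
$$
\mathbb E\sum_{q\ne p}h_{I_p}(z_{I_q})\le\frac{(m-1)M'}{X}\le\frac\theta2 .
$$
By Markov's inequality, this sum is less than $\theta$ with probability at least $1/2$. So in some draw it is less than $\theta$ for at least $m/2$ positions. The pairs $(z_{I_p},h_{I_p})$ at those positions form a soft star. Hence $\sigma\ge m/2\ge X\theta/(4M')$. Now let $M'\downarrow M$.

**Step 3: Combine the scales.** Apply Steps 1 and 2 at each scale $2^r\theta\le1$, $r\ge0$, obtaining weights $x^{(r)}$. Let $x$ be their coordinatewise maximum, or zero if $\theta>1$. Summing a geometric series proves (a).

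For (b), suppose $h(z_i)\ge\theta$ and $x_i<1$. Choose $r$ with $2^r\theta\le h(z_i)\le2^{r+1}\theta$. Then $x_i^{(r)}<1$, so (4) gives $\sum_jx_jh(z_j)\ge\sum_jx_j^{(r)}h(z_j)\ge M$. ∎

### C.2 The cost of a round

For the analysis, we let a round run to its end even after an acceptance. An accepted candidate simply leaves its pool.

**Lemma C.1.** A round has expected cost $O(KB)$.

*Proof.* Note that $K-1=\sigma\sum_{\ell\ge1}c_\ell/T_\ell$. For $1\le\ell<\ell_1$ we have $T_\ell<2\sigma c_0$, and hence $c_\ell\le2c_0\sigma c_\ell/T_\ell$. So block $0$ costs at most $2Kc_0$ per candidate and at most $4MKB$ in total.

Fix $1\le j\le k$ and put $r=k-j$. Then $\theta_j\le2^{-r}$, and block $j$ costs at most $2t_j=4B\theta_j$ per candidate. By Lemma 4.3(a), the expected numbers of candidates entering the block are at most:

* $8\sigma M/\theta_j$ from the working pool;
* $8\sigma Mk$ newly moved to the reserve;
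* $\min\{8\sigma(M+r)/\theta_j,\ 8\sigma Mk^2\}$ from the older reserve, where the second bound counts all earlier arrivals.

The block therefore has expected cost at most
$$
32\sigma MB\big(1+k2^{-r}+\min\{1+r,\ k^22^{-r}\}\big).
$$
The minimum is at most the geometric mean $k\sqrt{(1+r)2^{-r}}$. Summing over $j$ gives $O(\sigma kB)$.

Finally, for each $1\le j\le N$,
$$
\sum_{\ell_{j-1}<\ell\le\ell_j}\frac{c_\ell}{T_\ell}\ge\frac{t_j-t_{j-1}}{t_j}\ge\frac12 .
$$
Hence $\sigma k\le\sigma N\le2K$. ∎

### C.3 The success probability of a round

Assume $B\ge J^\star$ throughout this subsection. A candidate at checkpoint $j\ge1$ has value $u=Q_{\ell_j}(z)$. By Assumption 4.1, Lemma 4.3(b) applies to these values. A candidate about to be generated is assigned value $\lambda c_0$.

The *gain* of a candidate in block $j$ is:

* $1$, if it is accepted in that block;
* its value $u'$ at checkpoint $j+1$, if it reaches that checkpoint and $u'\ge\theta_{j+1}$;
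* $0$ otherwise.

In block $k$ the gain is the indicator of acceptance, because either $k=N$ or $\theta_{k+1}>1$.

**Lemma C.2.** A candidate that enters a block with value $u$ has expected gain at least $u$.

*Proof.* Let the block start at step $\ell=\ell_j$. For $\ell<\ell'\le L$ put $a_{\ell'}=\lambda(c_{\ell+1}+\dots+c_{\ell'})$. For $\ell<\ell'\le L+1$, define $X_{\ell'}$ as follows. It is $1$ if the candidate is accepted at a step before $\ell'$. It is $(Q_{\ell'}(z')-a_{\ell'})_+$ if the candidate reaches stage $\ell'$ with feature $z'$. Otherwise it is $0$. By (2), or by (3) when $\ell=0$, we have $\mathbb EX_{\ell+1}=u$.

Condition on reaching stage $\ell'$ with feature $z'$. Equation (2) writes $Q_{\ell'}(z')=\mathbb E\xi$, where $\xi$ is a function of the next outcome. For each kind of outcome, $X_{\ell'+1}\ge(\xi-a_{\ell'})_+$. Jensen's inequality now shows that $\mathbb EX_{\ell'+1}\ge\mathbb EX_{\ell'}$. Thus $\mathbb EX_{\ell_{j+1}}\ge u$.

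If $j=N$, then $X_{\ell_{j+1}}$ is the gain. Otherwise $a_{\ell_{j+1}}=\lambda(t_{j+1}-t_j)\ge\theta_{j+1}$, so the gain is at least $X_{\ell_{j+1}}$. ∎

We first follow the working pool, assuming $k\ge1$. Let $\mathcal F_j$ be its history up to the computation of $x$ in step (c) at checkpoint $j$, before the coins of that step are tossed. Let $\mathcal F_0$ be trivial. Define:

* $d_j$, the total value moved to the reserve at checkpoint $j$;
* $\beta_j$, which is $d_j$ plus the number of working candidates accepted in block $j-1$;
* $b_j=\beta_1+\dots+\beta_j$, with $b_0=0$;
* $w_j=\min\{M,\sum_ix_iu_i\}$, for the weights and values in step (c), with $w_0=M$.

**Lemma C.3.** $\Pr(b_k+w_k<M/2)\le24/M$.

*Proof.* Call checkpoint $j$ *saturated* if $\sum_iy_iu_i\ge M$ in step (b). Let $\tau$ be the first $j\in\{1,\dots,k\}$ that is saturated or has $b_j\ge M$, and let $\tau=\infty$ if there is none. Define the deficit
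$$
e_j=(M-b_j-w_j)_+\,\mathbf 1\{j<\tau\},\qquad e_0=0 .
$$

**Step 1: One block.** Condition on $\mathcal F_{j-1}$ and suppose $\tau\ge j$. Let $Y_i$ be the gain of working candidate $i$ in block $j-1$, taken to be zero if its coin discards it. The $Y_i$ are independent and lie in $[0,1]$. Lemma C.2 gives $\sum_i\mathbb EY_i\ge w_{j-1}$. For $j=1$ this uses $\lceil MB/c_0\rceil\lambda c_0\ge M$.

Choose $\alpha\in[0,1]$ with $\alpha\sum_i\mathbb EY_i=w_{j-1}$, and put
$$
S_j=\alpha\sum_iY_i,\qquad S_j^+=\alpha\sum_iY_i\mathbf 1\{Y_i\ge1/k\}.
$$
Then $S_j$ has conditional mean $w_{j-1}$, and
$$
\operatorname{Var}(S_j\mid\mathcal F_{j-1})\le\sum_i\mathbb E[(\alpha Y_i)^2\mid\mathcal F_{j-1}]\le\frac Mk+\mathbb E[S_j^+\mid\mathcal F_{j-1}].
$$

A candidate that is accepted or moved contributes at least its gain to $\beta_j$. The candidates left for step (c) therefore have total gain at least $S_j-\beta_j$. Those with positive gain have value equal to their gain and at least $\theta_j$. So Lemma 4.3(b) gives $w_j\ge\min\{M,S_j-\beta_j\}$. It follows that
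$$
e_j\le(M-b_{j-1}-S_j)_+\le\big|e_{j-1}-(S_j-w_{j-1})\big| .
$$
Squaring, taking expectations and summing over $j$ yields
$$
\mathbb Ee_k^2\le M+\mathbb E\sum_{j\le\min\{\tau,k\}}S_j^+ . \tag{5}
$$

**Step 2: Large gains have bounded total.** If $j<\tau$, then checkpoint $j$ is not saturated. By Lemma 4.3(b), every working candidate of value at least $1/k$ is then moved to the reserve. Hence $S_j^+\le\beta_j$. Since also $b_j<M$ for $j<\tau$,
$$
\sum_{j\le\min\{\tau,k\}}\min\{S_j^+,M\}\le2M .
$$

Given $\mathcal F_{j-1}$, the variable $S_j^+$ is a sum of independent $[0,1]$ variables and has mean $\mu\le M$. Its second moment is at most $\mu^2+\mu\le2M\mu$. The inequality $\min\{t,M\}\ge t-t^2/(4M)$ then gives
$$
\mathbb E[\min\{S_j^+,M\}\mid\mathcal F_{j-1}]\ge\mu/2 .
$$
Since $\{\tau\ge j\}\in\mathcal F_{j-1}$, the expectation on the right of (5) is at most $4M$. Therefore $\mathbb Ee_k^2\le5M$, and $\Pr(e_k>M/2)\le20/M$.

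**Step 3: Conclusion.** Suppose $b_k+w_k<M/2$. If $\tau=\infty$, then $e_k>M/2$. Otherwise $\tau$ is the first saturated checkpoint, and $d_\tau<M/2$.

Condition on the history before the coins of step (b) at the first saturated checkpoint. The value moved there has mean $\mu\ge M$ and variance at most $\mu$. By Chebyshev's inequality, it is less than $M/2$ with probability at most $4/M$. Adding the two probabilities proves the lemma. ∎

**Lemma C.4.** Conditional on $\mathcal F_k$, the probability that no reserve candidate is accepted is at most $\exp(-\sum_jd_j)+2e^{-M}$.

*Proof.* The working pool never depends on what happens in the reserve. Conditioning on $\mathcal F_k$ therefore fixes the arrivals to the reserve and leaves the law of their later evolution unchanged.

Let $E_j$ be the event that no reserve candidate is accepted before checkpoint $j$. Define
$$
G_j=\mathbf 1_{E_j}\prod_i(1-v_iu_i),\qquad G_0=1 .
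$$
The product includes the candidates present at the start of step (a), with their covering weights $v_i$, and the new arrivals, with $v_i=1$.

Let $Y_i$ be the gains in block $j-1$ of the candidates appearing in $G_{j-1}$, with gain zero for those discarded. The two alternatives of Lemma 4.3(b) give
$$
G_j\le e^{-d_j}\Big(\mathbf 1_{E_{j-1}}\prod_i(1-Y_i)+e^{-(M+k-j)}\Big).
$$
By independence and Lemma C.2, the first term in parentheses has expectation at most $\mathbb EG_{j-1}$. Iterating,
$$
\mathbb EG_k\le\exp\Big(-\sum_jd_j\Big)+\sum_{r\ge0}e^{-M-r}\le\exp\Big(-\sum_jd_j\Big)+2e^{-M}.
$$
Gains in block $k$ are acceptance indicators. One more application of Lemma C.2 shows that the failure probability is at most $\mathbb EG_k$. ∎

**Lemma C.5.** A round with $B\ge J^\star$ fails with probability at most $1/4$.

*Proof.* If $k=0$, then by Lemma C.2 each candidate is accepted with probability at least $\lambda c_0$. The round fails with probability at most $e^{-M}$.

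Let $k\ge1$ and condition on $\mathcal F_k$. Suppose that $b_k+w_k\ge M/2$ and that no working candidate has been accepted so far. Then $b_k=\sum_jd_j$. If $w_k\ge M/4$, the working pool fails in block $k$ with probability at most $\prod_i(1-x_iu_i)\le e^{-M/4}$. Otherwise $b_k\ge M/4$, and Lemma C.4 applies.

Together with Lemma C.3, the failure probability is at most $24/M+e^{-M/4}+2e^{-M}$. This is less than $1/4$ for $M=100$. ∎

## D Appendix of Section 5

### D.1 Lower bounds

A *null process* is a tuple $(\mathcal D,P_1,\dots,P_L)$ that never accepts.

**Lemma D.1.** Consider finitely many instances, indexed by $a$, obtained from one null process as follows. At step $\ell$ and feature $z$, instance $a$ moves probability $p_a(\ell,z)$ from other outcomes to $\mathsf{acc}$. Suppose that every instance has $J^\star\le\Lambda$, and that some distribution $\nu$ satisfies
$$
\mathbb E_{a\sim\nu}\,p_a(\ell,z)\le\frac{c_\ell}{R\Lambda}
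$$
for all pairs $(\ell,z)$ that can occur. Then every policy has $\mathbb EJ\ge(R/2)J^\star$ on one of the instances. This holds with or without branching.

*Proof.* A history without acceptance is at most as likely under instance $a$ as under the null process. So $\Pr_a(J\le t)$ is at most the null expectation of the sum of $p_a(\ell,z)$ over the advances completed within total cost $t$. Averaging over $a\sim\nu$ gives $\mathbb E_\nu\Pr_a(J\le t)\le t/(R\Lambda)$. Hence
$$
\mathbb E_\nu\mathbb E_aJ\ge\int_0^{R\Lambda}\Big(1-\frac t{R\Lambda}\Big)dt=\frac{R\Lambda}2 .\qquad∎
$$

**Proof of Theorem 5.1.** To bound $J^\star$, we use the following fact. Repeating an attempt with expected cost $C$ and success probability $q$ until it succeeds has expected cost $C/q$.

Take a soft star of finite size $m_0$ and scale $\theta$. The off-diagonal column sums $\sum_{i\ne j}h_i(z_j)$ have average less than $\theta$. Keep only the indices whose column sum is at most $2\theta$. This leaves a soft star of size $m\ge m_0/2$ with
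$$
\sum_{i=1}^mh_i(z_j)\le4\theta\qquad\text{for every }j. \tag{6}
$$
In parts (a) and (b), $\mathcal D$ is uniform on this star. At the end we take $m_0=\sigma$, or let $m_0\to\infty$ if $\sigma=\infty$.

**Part (a).** The null process always rejects, and instance $i$ has success function $h_i$. Verifying only copies of $z_i$ shows that $J^\star\le\Lambda:=(mc_0+c_1)/\theta$. For uniform $\nu$, inequality (6) lets us apply Lemma D.1 with
$$
R=\frac{mc_1}{4(mc_0+c_1)}=\frac{K(m,c)-1}4\ge\frac{K(m_0,c)-1}8 .
$$
Thus $K(\sigma,c)\le1+16\,\mathrm{CR}\le17\,\mathrm{CR}$, because $\mathrm{CR}\ge1$. With $\gamma=c_1/c_0$, we have $K=1+\sigma\gamma/(\sigma+\gamma)=\Theta(1+\min\{\sigma,\gamma\})$.

**Part (b).** Put $g=h_1/2$ and $\rho=\mathbb E_{\mathcal D}g>0$. At each step $\ell<L$, the null process moves from $z$ to a fresh uniform star point with probability $g(z)$, and otherwise rejects. It always rejects at step $L$. Choose
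$$
c_0=1,\qquad c_\ell=m\rho^{1-\ell}(c_0+\dots+c_{\ell-1}).
$$
Instance $(\ell,i)$ moves probability $2c_\ell h_i(z)/(\theta\Lambda)$ from $\mathsf{rej}$ to $\mathsf{acc}$ at step $\ell$. Take $\Lambda$ large enough that $2c_\ell/(\theta\Lambda)\le1/2$ for every $\ell$.

In this instance the value function is a multiple of $g$ before stage $\ell$, a multiple of $h_i$ at stage $\ell$, and zero afterwards. All multipliers lie in $[0,1]$, so the instance is realizable.

Consider the attempt that advances a new candidate to stage $\ell$, and takes step $\ell$ only if its feature is $z_i$. Its expected cost is at most $2\rho^{\ell-1}c_\ell/m$. Its success probability is at least $2\rho^{\ell-1}c_\ell/(m\Lambda)$. So $J^\star\le\Lambda$.

For $\nu$ uniform on the $Lm$ instances, (6) gives $\mathbb E_\nu p_a(\ell,z)\le8c_\ell/(Lm\Lambda)$. Lemma D.1 yields $\mathrm{CR}\ge Lm/16\ge Lm_0/32$.

**Part (c).** Now let $\mathcal D$ be uniform on the exact star of size $m$. Under the null process, a candidate keeps its feature and is rejected at step $L$. Put $T_\ell=mc_0+c_1+\dots+c_\ell$, and take $\Lambda$ with $T_L/\Lambda\le\min_ih_i(z_i)$.

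Instance $(\ell,i)$ accepts feature $z_i$ at step $\ell$ with probability $T_\ell/\Lambda$. Each of its value functions vanishes at the other star points and is at most $h_i(z_i)$ at $z_i$. So the instance is realizable.

An attempt that advances only copies of $z_i$, up to step $\ell$, has expected cost $T_\ell/m$ and success probability $T_\ell/(m\Lambda)$. So $J^\star\le\Lambda$.

Put $R=K(m,c)-1=m\sum_\ell c_\ell/T_\ell$ and $\nu(\ell,i)=c_\ell/(RT_\ell)$. This is a probability distribution, and it satisfies the hypothesis of Lemma D.1 with equality. Hence $K(m,c)\le1+2\,\mathrm{CR}\le3\,\mathrm{CR}$. ∎

**Proof of Remark 5.3.** Take costs $(1,m,m^2)$ and $m$ equally likely features that never change. Instance $i$ accepts feature $z_i$ at step $1$ with probability $\varepsilon$, and accepts every feature at step $2$ with probability $\varepsilon$. There are no other acceptances, and there is no rejection before step $2$.

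At either stage, every candidate has eventual acceptance probability in $[\varepsilon,2\varepsilon]$. The class of functions whose supremum is at most twice their infimum has soft star number at most $2$. Yet Lemma D.1 applies with $\Lambda=2m/\varepsilon$, uniform $\nu$ and $R=m/2$. The ratio is therefore at least $m/4$. ∎

### D.2 Proof of Proposition 5.2

(a) Given a soft star, choose for each coordinate a star point that maximizes it. If the star has more than $d$ points, some $z_i$ is not chosen. Each summand of $h_i(z_i)$ is at most the same summand at the chosen maximizer. Hence $h_i(z_i)\le\sum_{j\ne i}h_i(z_j)$, a contradiction. Conversely, the standard basis vectors and the functions $\mathbf 1\{r_i\ge1\}$ form a star of size $d$ that is both exact and soft.

(b) Let $z_i$ be the lowest point of a soft star of size $m$. Then $h_i\ge\theta/\kappa$ at every other point, so $m-1<\kappa$. Conversely, take $\lceil\kappa\rceil$ distinct points, and let $h_i$ equal $1$ at $z_i$ and $1/\kappa$ elsewhere. This is a soft star with $\theta=1$.

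(c) The matrix $(h_i(z_j))$ of a soft star is strictly diagonally dominant, and hence nonsingular. Its rank is at most $d$.

(d) Take an arbitrarily large antichain, and let $h_i(r)=\mathbf 1\{r\ge z_i\}$. ∎

### D.3 Proof of Theorem 5.4

**Step 1: Useful nodes have large value.** Regard generation as advancing a root at stage $0$, with $Q_0=\mathbb E_{\mathcal D}W_1$. Consider a policy of finite expected cost that starts from a single node $z$ at stage $\ell\ge0$. Let $N_z$ be the number of times it advances $z$ itself.

Condition on the history when a child $z'$ is created. The later actions in the subtree of $z'$ form a policy for $z'$, since everything outside that subtree can be simulated with internal randomness. The probability of acceptance in that subtree, minus the expected cost spent there divided by $J^\star$, is thus at most $W_{\ell+1}(z')$. Summing over the advances of $z$ gives
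$$
\Pr(\mathsf{acc})-\frac{\mathbb E[\text{cost}]}{J^\star}\le\mathbb E[N_z]\Big(Q_\ell(z)-\frac{c_\ell}{J^\star}\Big).
$$

Call a node *useful* if $W_\ell(z)>0$. The inequality shows that useful nodes have $Q_\ell(z)\ge c_\ell/J^\star$. At the root, nearly optimal policies make the left side tend to zero while $\mathbb EN_z\ge1$. So also $Q_0\ge c_0/J^\star$.

Since $W\le1$, advancing any node produces an acceptance or a useful child with probability at least the value of that node.

**Step 2: The policy.** We may assume $\sigma<\infty$. Let $M=\ln(4(L+1))$. A round with budget $B\ge c_0$ first generates $\lceil MB/c_0\rceil$ nodes. Then, for $\ell=1,\dots,L$, it does the following:

1. Put $\theta=c_\ell/B$, and list each stage-$\ell$ node $\lceil M/\theta\rceil$ times.
2. Compute $x=\mathrm{Cover}(\theta,M)$ on this list.
3. Independently for each entry $i$, advance its node with probability $x_i$.

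By Lemma 4.3(a), the round has expected cost at most $(M+1)B+8\sigma MLB$.

Suppose $B\ge J^\star$. Generation fails to produce a useful node with probability at most $e^{-M}$. If there is a useful node at stage $\ell$, its value is at least $\theta$. Because it is listed $\lceil M/\theta\rceil$ times, both alternatives in Lemma 4.3(b) imply $\sum_ix_iQ_\ell(z_i)\ge M$. So step $\ell$ produces an acceptance or a useful child, except with probability at most $e^{-M}$.

Step $L$ produces no children. A union bound therefore shows that the round fails with probability at most $(L+1)e^{-M}=1/4$. Doubling $B$ as in the proof of Theorem 4.2 gives the upper bound.

**Step 3: The lower bound.** Use the instances from Theorem 5.1(b). Branching can only decrease $J^\star$. The value functions are still multiples of $g$, multiples of $h_i$, or zero, with multipliers in $[0,1]$. Lemma D.1 gives the same bound as before. ∎
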